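# The Price of the Majority Vote in Decentralized Subspace Pursuit: Sharp Thresholds for Joint Sparsity Pattern Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we ask whether voting can prevent a sensor network from finding a sparsity pattern that each of its nodes would find alone. We show that this happens for decentralized and collaborative subspace pursuit (DCSP), and we determine the restricted isometry constant that rules it out. When $Q$ fully connected nodes observe the same $K$-sparse signal, the threshold is asymptotic to $Q^{-1/2}$ for $1\ll Q\le\sqrt K$ and to $K^{-1/4}$ for $Q\gg\sqrt K\gg1$. When the coefficients differ across a large network and have dynamic range $\kappa$, the threshold is of order $1/\kappa$. The published constant-isometry guarantee for DCSP therefore does not hold. Failure also occurs with independent Gaussian dictionaries, for networks of intermediate size. Finally, for $Q<K$, a fusion rule admits a guarantee for all signals if and only if it always returns one of the local estimates unchanged. Two modifications restore constant thresholds with no additional messages per iteration.

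## I. INTRODUCTION

In compressive sensing, a sparse vector can be recovered efficiently when the dictionary has the restricted isometry property (RIP) [2]. Subspace pursuit (SP) [3], for example, recovers every $K$-sparse vector if $\delta_{3K}\le0.485$ [4]. This constant depends neither on $K$ nor on the coefficients.

Consider $Q$ nodes, of which the $q$-th observes
$$\mathbf y_q=\mathbf A_q\mathbf x_q. \tag{1}$$
Here $\mathbf A_q$ is a real $M\times N$ dictionary with $2K\le M<N$, and all the $\mathbf x_q$ have the same unknown support $T$ of size $K$. In the DCSP algorithm of Li, Wimalajeewa and Varshney [1], each node performs one SP step and announces $K$ indices. The $K$ most frequent indices form the next estimate.

Existing analyses of voting rely on further assumptions. In [1], convergence is claimed for fixed dictionaries with $\delta_{3K}\le0.206$, independent random coefficients, $N\ge K^2$ and enough neighbors. The argument treats all wrong indices as equally likely to be announced. Related pursuits were developed in [5], [6], with the benefit of voting justified through a similar error model [7]. Voting versions of orthogonal matching pursuit were analyzed for random dictionaries in [8] and under a coherence condition in [9]. The RIP guarantees of [10] concern the exchange of real-valued estimates. A sharp threshold, $1/\sqrt{K+1}$, is known for orthogonal matching pursuit at a single node [11]. To our knowledge, none was known for a pursuit that votes.

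In this paper, we determine how much of the guarantee of SP survives the vote.

1. For a common signal, we find the threshold on $\delta_{3K}$ for all $K$ and $Q$ up to a constant factor, and with the exact leading constant as both grow (Proposition 1).
2. For different signals of dynamic range $\kappa$, the threshold is $\Theta(1/\kappa)$. Under the hypotheses of [1], DCSP can miss every index of $T$ with probability tending to one as $Q\to\infty$ (Proposition 2).
3. With Gaussian dictionaries, success is not monotone in $Q$ (Proposition 3).
4. For $Q<K$, every rule that ever merges the local estimates into a new set can fail at arbitrarily small $\delta_{3K}$ (Proposition 4).

Section II describes the algorithm, and Section III analyzes the majority vote. Section IV treats other fusion rules. Section V concludes.

*Notations*: As in [1], $\mathrm{ls}(\mathbf y,\mathbf A)$ and $\mathrm{resid}(\mathbf y,\mathbf A)$ are the least-squares coefficients and residual, and $\mathrm{max\_ind}(\mathbf v,K)$ is the set of indices of the $K$ largest magnitudes in $\mathbf v$. Restrictions to a set $S$ are written $\mathbf A(S)$ and $\mathbf v(S)$, and set difference is $T-S$. The $j$-th column of $\mathbf A$ is $\mathbf a_j$, the indicator vector of $S$ is $\mathbf 1_S$, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $a\ll b$ for $a/b\to0$. All ties are broken in favor of the smaller index.

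## II. ALGORITHM DESCRIPTION

We consider a fully connected network. Given a current set $S$, one SP step computes
$$C=\mathrm{max\_ind}\big(\mathbf A^{\mathsf T}\mathrm{resid}(\mathbf y,\mathbf A(S)),K\big),\quad L=S\cup C,\quad \mathrm{sp}(S)=\mathrm{max\_ind}\big(\mathrm{ls}(\mathbf y,\mathbf A(L)),K\big). \tag{2}$$
We call $\mathrm{sp}(S)\subseteq L$ the node's *ballot*. Note that $\mathrm{sp}(\varnothing)=\mathrm{max\_ind}(\mathbf A^{\mathsf T}\mathbf y,K)$.

A *fusion rule* $\Phi$ maps $Q$ sets of $K$ positive integers to a $K$-subset of their union. DCSP is Algorithm 1 with the rule that returns the $K$ most frequent indices.

---

**Algorithm 1 Subspace pursuit with fusion rule $\Phi$**

Initialization:

1) Every node sets $T_q^0=\Phi(\mathrm{sp}_1(\varnothing),\dots,\mathrm{sp}_Q(\varnothing))$.

Iteration $l\ge1$:

2) The nodes exchange $\Omega_q^l=\mathrm{sp}_q(T_q^{l-1})$ and compute $W^l=\Phi(\Omega_1^l,\dots,\Omega_Q^l)$.

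3) Node $q$ sets $T_q^l=W^l$ if this strictly reduces its residual norm, and $T_q^l=T_q^{l-1}$ otherwise.

4) Stop if no node changed its set.

Output: $T_q^l$ at node $q$.

---

## III. PERFORMANCE ANALYSIS OF DCSP

***Definition 1*** [2]: The constant $\delta_k$ of $\mathbf A$ is the least $\delta$ such that $(1-\delta)\|\mathbf v\|^2\le\|\mathbf{Av}\|^2\le(1+\delta)\|\mathbf v\|^2$ for all $k$-sparse $\mathbf v$.

For $0<\delta<1$, put
$$\lambda=\frac{\delta}{\sqrt{1-\delta^2}},\qquad \gamma=\sqrt{\frac{1+\delta}{1-\delta}},\qquad \rho=\sqrt{2\lambda^2+4\lambda^4}.$$
The ratio $\gamma\rho/\delta$ increases with $\delta$, and evaluating it at $0.3$ gives
$$\gamma\rho\le2.22\,\delta\qquad(\delta\le0.3). \tag{3}$$
The error of a set $S$ is $e(S)=\|\mathbf x(T-S)\|$, written $e_q(S)$ at node $q$.

### *A. The local step*

We first bound what a ballot can miss. Part (a) below is standard, and part (b) is the estimate of [4]. The refinement (c) is needed for the sharp constant.

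***Lemma 1*** If $\delta_{|S|+2K}\le\delta$, then:

(a) $\sqrt{1-\delta}\,e(S)\le\|\mathrm{resid}(\mathbf y,\mathbf A(S))\|\le\sqrt{1+\delta}\,e(S)$.

(b) $e(\mathrm{sp}(S))\le\rho\,e(S)$.

(c) For every $\theta\ge\gamma e(S)/\sqrt K$,
$$\sum_{i\notin \mathrm{sp}(S)}(|\mathbf x(i)|-\theta)_+^2\le(\lambda^2+4\lambda^4)\,e(S)^2 .$$

***Proof:*** Let $J=S\cup T\cup C$. For $\mathbf v$ supported on $J$, the RIP gives
$$\|(\mathbf A^{\mathsf T}\mathbf{Av}-\mathbf v)(J)\|\le\delta\|\mathbf v\|.$$
For $S'\in\{S,L\}$, let $\mathbf u=\mathbf x-\mathrm{ls}(\mathbf y,\mathbf A(S'))$, with the coefficients extended by zeros. Then $\mathbf{Au}$ is the residual, and $\mathbf A^{\mathsf T}\mathbf{Au}$ vanishes on $S'$. Hence $\|\mathbf u(S')\|\le\delta\|\mathbf u\|$. Since $\|\mathbf u\|^2=\|\mathbf u(S')\|^2+e(S')^2$,
$$\|\mathbf u\|\le e(S')/\sqrt{1-\delta^2},\qquad \|\mathbf u(S')\|\le\lambda e(S'). \tag{4}$$

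Take $S'=S$. Part (a) follows from $\|\mathbf u\|\ge e(S)$ and $\|\mathbf{Au}\|\le\|\mathbf A(T-S)\mathbf x(T-S)\|$.

Write $\mathbf c=\mathbf A^{\mathsf T}\mathbf{Au}=\mathbf u+\mathbf d$, $U=T-S$ and $H=U-C$. Since $|C-U|\ge|H|$ and $\mathbf c$ vanishes on $S$,
$$\|\mathbf c(H)\|\le\|\mathbf c(C-U)\|=\|\mathbf d(C-U-S)\|.$$
Therefore $e(L)=\|\mathbf x(H)\|\le\sqrt2\|\mathbf d(J)\|\le\sqrt2\lambda e(S)$. Each $i\in H$ also satisfies $|\mathbf c(i)|\le\|\mathbf c(C)\|/\sqrt K\le(1+\delta)\|\mathbf u\|/\sqrt K\le\theta$. Thus
$$\sum_{i\in H}(|\mathbf x(i)|-\theta)_+^2\le\|\mathbf d(H)\|^2\le\lambda^2e(S)^2 .$$

Now take $S'=L$, and let $P=(T\cap L)-\mathrm{sp}(S)$. Since $|\mathrm{sp}(S)-T|\ge|P|$, the last selection in (2) gives $\|(\mathbf x-\mathbf u)(P)\|\le\|\mathbf u(\mathrm{sp}(S)-T)\|$. By (4),
$$\|\mathbf x(P)\|\le\sqrt2\|\mathbf u(L)\|\le2\lambda^2e(S).$$
Parts (b) and (c) follow from $T-\mathrm{sp}(S)=H\cup P$. ■

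Lemma 1(a) yields a convergence criterion. Put $E_l=\max_qe_q(T_q^l)$, and suppose that
$$e_q(W^l)\le\mu E_{l-1}\ \text{ for all } q,l,\qquad\text{with }\gamma\mu<1. \tag{5}$$
A node that rejects $W^l$ has error at most $\gamma e_q(W^l)$, so $E_l\le\gamma\mu E_{l-1}$. The algorithm therefore cannot stop while $E_l>0$. As $E_l$ takes finitely many values, it stops with zero error at every node.

The next lemma goes in the opposite direction. A dictionary can hide a coefficient of relative size just below $\delta$ and then prescribe the rest of the ballot.

***Lemma 2*** Let $S,\Omega$ be $K$-sets, let $\varnothing\ne V\subseteq\Omega-S$, and let $h\notin S\cup\Omega$. Put $\mathbf x^\circ=\mathbf 1_V+t\mathbf 1_{\{h\}}$ with $t>0$. For every $\delta>t/\|\mathbf x^\circ\|$ and all large $N$, there is a dictionary with $\delta_{3K}\le\delta$ such that
$$\mathrm{sp}(\varnothing)=\mathrm{sp}(S)=\Omega$$
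for every signal sufficiently close to $\mathbf x^\circ$.

***Proof:*** Let $\mathbf R$ be the reflection of $\mathbb R^{V\cup\{h\}}$ that exchanges $\mathbf x^\circ/\|\mathbf x^\circ\|$ and $\mathbf 1_{\{h\}}$. Choose the columns indexed by $V\cup\{h\}$ to have Gram matrix
$$\mathbf G=\mathbf I-(t/\|\mathbf x^\circ\|)\mathbf R .$$
Its eigenvalues are $1\pm t/\|\mathbf x^\circ\|$, and $\mathbf{Gx}^\circ=\mathbf 1_V$. Thus $\mathbf y=\mathbf{Ax}^\circ$ has correlation $1$ with the columns in $V$ and $0$ with $\mathbf a_h$. Let $\mathbf v$ be the unit vector in the span of these columns that is orthogonal to $\mathbf A(V)$ and has $c=\langle\mathbf v,\mathbf y\rangle>0$.

Take a set $F$ of $K-|\Omega-S|$ new indices, and put $J=(S\cup\Omega\cup F)-V$. For $j\in J$, let
$$\mathbf a_j=\mathbf f_j+\eta w_j\mathbf v .$$
The $\mathbf f_j$ are orthonormal vectors in new coordinates, $w_j=2$ on $\Omega-V$, and $w_j=1$ otherwise. As $\eta\to0$, the Gram matrix of the columns defined so far tends to $\mathrm{diag}(\mathbf G,\mathbf I)$.

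The remaining columns form an orthogonal *padding block* with $\delta_{3K}\le\delta$. This requires only $O(\delta^{-2}K\log N)$ rows [13], so $M<N$ for large $N$. For small $\eta>0$, the whole dictionary has $\delta_{3K}\le\delta$.

We now check the three selections, for small $\eta$.

- The initial correlations are $1$ on $V$, $\eta cw_j$ on $J$, and $0$ elsewhere. Hence $\mathrm{sp}(\varnothing)=\Omega$.
- After projecting out $\mathbf A(S)$, they are $1$ on $V$, $\eta cw_j/(1+\eta^2\|\mathbf w(S)\|^2)$ on $J-S$, $O(\eta^2)$ at $h$, and $0$ elsewhere. Hence $C=(\Omega-S)\cup F$ and $L=V\cup J$.
- The blocks $\mathbf A(V)$ and $\mathbf A(J)$ are orthogonal. The least-squares coefficients on $J$ are $\eta cw_j/(1+\eta^2\|\mathbf w\|^2)$. By symmetry, $\mathbf 1_V$ is an eigenvector of the $V\times V$ block of $\mathbf G$, so the coefficients on $V$ exceed $1/2$. Hence $\mathrm{sp}(S)=\Omega$.

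Each selection has a strict gap after the $K$-th entry, so it persists under small changes of the signal. ■

### *B. A common signal at all the nodes*

Let $\delta^*(K,Q)$ be the supremum of the $\delta<1$ for which DCSP returns $T$ at every node whenever $\mathbf x_1=\dots=\mathbf x_Q$ and all dictionaries have $\delta_{3K}\le\delta$. Define
$$\Lambda=\max_{k\in\{1,\dots,Q\}}\min\Big\{\frac Qk,\frac{kK}Q\Big\}. \tag{6}$$
If $Q\le\sqrt K$, then $\Lambda=Q$. Otherwise, rounding $Q/\sqrt K$ up or down to obtain $k$ shows that $\sqrt{K/2}\le\Lambda\le\sqrt K$, and that $\Lambda\sim\sqrt K$ when $Q\gg\sqrt K$.

***Proposition 1*** For all $K$ and $Q$,
$$\frac{0.3}{\sqrt\Lambda}\le\delta^*(K,Q)\le\frac1{\sqrt{\lfloor\Lambda\rfloor}} .$$
Moreover, $\delta^*(K,Q)\sqrt\Lambda\to1$ as $\min\{K,Q\}\to\infty$.

***Proof:*** *1) The loss in one vote.* We bound the weight that the vote discards, a question close to the notion of distortion in social choice [12]. Let $p_i\ge0$ be weights such that each ballot omits total weight at most $\omega$. Let $n_i$ be the number of votes for $i$, let $W$ be the set of winners, and put $k=\min_{i\notin W}(Q-n_i)$.

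Every winner has at least $Q-k$ votes, and there are $KQ$ votes in total. Hence $\sum_{i\notin W}n_i\le Kk$, which also forces $k\ge1$. Summing over the ballots gives $\sum_i(Q-n_i)p_i\le Q\omega$. Using first $Q-n_i\ge k$ and then $Q=(Q-n_i)+n_i$, we obtain
$$\sum_{i\notin W}p_i\le\min\Big\{\frac Qk\,\omega,\ \ \omega+\frac{kK}Q\max_{i\notin W}p_i\Big\}\le(1+\Lambda)\,\omega . \tag{7}$$
The last step holds because each loser is omitted by some ballot, so its weight is at most $\omega$.

*2) Convergence.* Write $E=E_{l-1}$. Lemma 1(b) and (7) with $p_i=\mathbf x(i)^2$ give $e(W^l)\le\rho\sqrt{1+\Lambda}\,E$. If $\delta\le0.3/\sqrt\Lambda$, then (3) and $\Lambda\ge1$ give $\gamma\rho\sqrt{1+\Lambda}<0.95$. Thus (5) holds.

For the sharp constant, put $\theta=\gamma E/\sqrt K$ and split
$$|\mathbf x(i)|=(|\mathbf x(i)|-\theta)_++\min\{|\mathbf x(i)|,\theta\}.$$
By Lemma 1(c) and (7), the squared norm of the first part outside $W^l$ is at most $(1+\Lambda)(\lambda^2+4\lambda^4)E^2$. By Lemma 1(b) and the first inequality in (7), that of the second part is at most
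$$E^2\min\{\rho^2Q/k,\ \rho^2+\gamma^2k/Q\}\le(\rho^2+\gamma\rho)E^2 .$$
Hence $e(W^l)\le\mu E$ with
$$\mu=\sqrt{(1+\Lambda)(\lambda^2+4\lambda^4)}+\sqrt{\rho^2+\gamma\rho}.$$
If $\delta=c/\sqrt\Lambda$ with fixed $c<1$, then $\gamma\mu\to c$ as $\Lambda\to\infty$. So (5) holds for large $\Lambda$.

*3) Failure.* Let $m=\lfloor\Lambda\rfloor$. We may assume $m\ge2$. Choose $k$ attaining (6), so that $m\le Q/k$ and $m\le kK/Q$. Put
$$S=\{1,\dots,K\},\quad B=\{K+1,\dots,K+m\},\quad \mathbf x=\mathbf 1_B+\varepsilon\mathbf 1_{\{1,\dots,K-m\}}.$$
Let $h_1,\dots,h_Q$ run cyclically through $B$. Let $O_1,\dots,O_Q$ be consecutive blocks of length $m-1$ running cyclically through $S$. Define
$$\Omega_q=(B-\{h_q\})\cup(S-O_q).$$
Fix $\delta>1/\sqrt m$, and apply Lemma 2 at node $q$ with $V=B-\{h_q\}$, $h=h_q$ and $t=1$. For small $\varepsilon>0$, node $q$ casts $\Omega_q$ both initially and from the set $S$.

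Each index of $B$ is omitted at least $\lfloor Q/m\rfloor\ge k$ times. Each index of $S$ is omitted at most $\lceil Q(m-1)/K\rceil\le k$ times. Both votes therefore elect $S$, and DCSP stops without any of the large coefficients. ■

For $Q\ge2K$ and $m=\lfloor\sqrt K\rfloor\ge2$, we have $Q/m-Q(m-1)/K\ge2$. The same construction then defeats every tie-breaking convention. In particular, DCSP can fail on a common signal with $K=576$ and $\delta_{3K}\le0.205$.

### *C. Different coefficients on a common support*

The *dynamic range* of a signal is the ratio of its largest to its smallest nonzero magnitude. Part (b) below uses the model of [1, Sec. III-B], in which one decay profile is arranged in random order at each node.

***Proposition 2*** (a) If each $\mathbf x_q$ has dynamic range at most $\kappa$ and each dictionary has $\delta_{3K}\le0.3/\kappa$, then DCSP returns $T$ at every node.

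(b) Let $K\ge3$, and let the $\mathbf x_q(T)$ be independent uniformly random permutations of $b_1\ge\dots\ge b_K>0$. Put $s=\lfloor K/3\rfloor$ and $X=\sum_nb_n$, and suppose that
$$\beta=Kb_{s+1}/X\le1/4 .$$
For all large $N$, there are fixed dictionaries with $\delta_{3K}\le3\beta$ for which DCSP returns a set disjoint from $T$ with probability at least $1-Ke^{-Q/72}$.

***Proof:*** (a) Rescaling a signal does not affect DCSP, so assume that all nonzero magnitudes lie in $[1,\kappa]$. Then $|T-\Omega_q^l|\le\rho^2E_{l-1}^2$.

Let $B=T-W^l$. The set $W^l-T$ has the same size as $B$ and receives at least as many votes. Therefore
$$Q|B|=\sum_q|B\cap\Omega_q^l|+\sum_q|B-\Omega_q^l|\le\sum_q|\Omega_q^l-T|+\sum_q|T-\Omega_q^l|\le2Q\rho^2E_{l-1}^2 .$$
So $e_q(W^l)\le\sqrt2\kappa\rho E_{l-1}$, and (3) gives (5).

(b) Take $K$-sets $D$ and $F$, disjoint from each other and from $T$. With orthonormal vectors $\mathbf f_i$, put
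$$\mathbf a_i=\mathbf f_i\quad(i\in T),\qquad \mathbf a_j=\mathbf f_j+\eta_j\sum_{i\in T}\mathbf f_i\quad(j\in D\cup F),$$
and add a padding block. The $\eta_j$ are distinct numbers in $(1.2\beta/K,\,1.4\beta/K)$, larger on $D$ than on $F$. Along $D$ they increase at odd nodes and decrease at even nodes. The Gram matrix on $T\cup D\cup F$ differs from $\mathbf I$ in norm by at most
$$\sqrt K\|\boldsymbol\eta\|+K\|\boldsymbol\eta\|^2\le2\beta+4\beta^2\le3\beta .$$

Let $I_q$ be the positions of $b_1,\dots,b_s$ at node $q$. We claim that $\mathrm{sp}_q(\varnothing)$ and $\mathrm{sp}_q(D)$ both lie in $I_q\cup D$ and contain the $K-s$ indices of $D$ with the largest $\eta_j$. For $\mathrm{sp}_q(\varnothing)$, this holds because index $j\in D\cup F$ has correlation $\eta_jX>b_{s+1}$.

For $\mathrm{sp}_q(D)$, put $X'=X/(1+K\|\boldsymbol\eta(D)\|^2)\ge X/1.13$. After projecting out $\mathbf A(D)$, the correlation is $\eta_jX'$ for $j\in F$ and $\mathbf x_q(i)-\|\boldsymbol\eta(D)\|^2X'$ for $i\in T$. For every $j\in F$,
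$$\eta_jX'>\max\{b_{s+1},\ \|\boldsymbol\eta(D)\|^2X'\}.$$
Hence $C\subseteq I_q\cup F$. With $H=T-C\neq\varnothing$, the least-squares coefficient of $j\in L-T$ is
$$\eta_j\,\frac{\sum_{i\in H}\mathbf x_q(i)}{1+|H|\,\|\boldsymbol\eta(L-T)\|^2}.$$
These coefficients are positive and ordered like the $\eta_j$, which proves the claim.

In both votes, each index of $D$ thus receives at least $\lfloor Q/2\rfloor$ votes. An index $i\in T$ receives at most $|\{q:i\in I_q\}|$, a binomial variable with mean at most $Q/3$. The asserted bound is vacuous for $Q<6$, and otherwise $\lfloor Q/2\rfloor\ge5Q/12$. By Hoeffding's inequality [15] and a union bound, both votes elect $D$ with probability at least $1-Ke^{-Q/72}$. DCSP then stops. ■

If the profile has $s$ entries equal to $\kappa\ge20$ and the others equal to $1$, then $3\beta\le15/\kappa$. For $Q>72\ln K$, the threshold therefore lies between $0.3/\kappa$ and $15/\kappa$.

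Both profiles used as examples in [1] are affected. For $b_n=n^{-1.5}$, we have $\beta=O(K^{-1/2})$. For $b_n=e^{-0.3(n-1)}$, $\beta$ is exponentially small in $K$, and $K=60$ already gives $3\beta<0.12$. Since $N$ and $Q$ may be arbitrarily large, this contradicts Proposition 1 of [1] and the convergence claim based on it. The invalid step is the uniformity of the wrong indices, which random coefficients do not ensure when the dictionaries are fixed.

### *D. Gaussian dictionaries*

With Gaussian dictionaries, the wrong indices are uniform in the first vote. In the second vote, however, an elected wrong index is a candidate at every node, whereas a missing true index may be a candidate at very few.

Let the dictionaries have independent $\mathcal N(0,1/M)$ entries, and let $T$ be uniformly random. Given $T$, draw independently
$$\mathbf x_q=\mathbf 1_{\{i_q\}}+\varepsilon\boldsymbol\xi_q,$$
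where $i_q$ is uniform in $T$ and $\boldsymbol\xi_q$ is standard Gaussian on $T$. Each node thus sees one dominant source.

***Proposition 3*** Let $K\to\infty$ with $K^4\le N\le K^{O(1)}$ and $K\log N\ll M\ll N$. Let $\varepsilon>0$ be sufficiently small in terms of the other parameters. With probability tending to one:

(a) DCSP returns $T$ if $Q=1$ or $Q\gg K\log K$.

(b) DCSP returns only $o(Q)$ indices of $T$ if $\log K\ll Q\ll K/\log K$.

***Proof:*** For $Q\le K$, with probability $1-o(1)$ every dictionary has the following standard properties:

- $\delta_{3K}\le\delta=O(\sqrt{K\log N/M})$ and $\|\mathbf A_q\|^2\le2N/M$ [13, Ch. 9].
- For every $\mathbf d$, at least half of the columns satisfy $|\langle\mathbf d,\mathbf a_i\rangle|\ge\|\mathbf d\|/(2\sqrt M)$.

The second property follows from the uniform law of large numbers [14, Ch. 8]. Each such event has probability above $0.6$, the class has VC dimension $O(M)\ll N$, and the failure probability is $e^{-\Omega(N)}$.

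(a) For $Q=1$, Lemma 1(b) gives (5). For $Q\gg K\log K$, condition on $T$. Each true index is on a given initial ballot with probability at least $(1-o(1))/K$. By symmetry, each wrong index is on it with probability at most $K/(N-K)$. Chernoff bounds and a union bound separate the two kinds of index at $Q/(2K)$ votes, so the first vote returns $T$. This is essentially the argument of [1].

(b) *1) The first vote.* Define the initial ballots $\Omega_q^0$ and their winner $W$ using $\varepsilon=0$. Call node $q$ *lucky* if $i_q\in W$. For an unlucky node, also define $C_q$ and $L_q=W\cup C_q$ by (2) with $\varepsilon=0$. The correlations involved almost surely have strict gaps. For small enough $\varepsilon$, these sets therefore agree with the actual ones with probability $1-o(1)$. By the RIP, $i_q\in\Omega_q^0$, and $i_q\in C_q$ for unlucky $q$.

By symmetry, with probability $1-O(Q^2K^2/N)$, no index of any $\Omega_q^0-\{i_q\}$ lies in $T$ or on another initial ballot. At least $Q(K-1)$ indices then have exactly one vote. The index $i_q$ is among them unless another node shares it, which has probability at most $Q/K$.

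The model is invariant under relabeling, so the labels of these single-vote indices are in uniformly random order. Hence
$$\Pr(q\text{ is lucky})\le\frac QK+\frac{K}{Q(K-1)}+o(1)=o(1).$$
By Markov's inequality, with probability $1-o(1)$ there are $o(Q)$ lucky nodes, and $|W\cap T|=o(Q)$. It remains to show that the second vote elects $W$ again.

*2) Indices outside $W$.* Fewer than $K$ indices had two or more initial votes, so each $j\notin W$ was on at most one initial ballot.

Condition on the $i_q$ and the initial ballots. The dictionaries remain independent, and the columns of $\mathbf A_q$ outside $\Omega_q^0\cup W$ are exchangeable. Each of these columns enters $C_q$ with probability $O(K/N)$. With probability $1-O(Q^2K^2/N)$, no index enters in this way at two nodes. So each $j\notin W$ receives at most two votes from unlucky nodes, and $o(Q)$ votes in total.

*3) Indices in $W$.* Condition on the dictionaries and the $i_q$. Then $T-\{i_1,\dots,i_Q\}$ is a uniform sample of $(1-o(1))K$ of the remaining indices. With probability $1-o(1)$ it avoids every $L_q$, so that $|T\cap L_q|\le Q$.

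For unlucky $q$, put $H=T-L_q$ and $\mathbf B=\mathbf A_q(L_q)^\dagger\mathbf A_q(H)$, where $\dagger$ denotes the pseudoinverse. The least-squares coefficients on $L_q$ are
$$\mathbf z=\mathbf x_q(L_q)+\varepsilon\mathbf B\boldsymbol\xi_q(H).$$
With probability $1-o(1)$, all unlucky nodes satisfy
$$\|\mathbf B\|\le\lambda,\qquad\|\mathbf B\|_F^2\le6K^2/M,\qquad\|\text{each row of }\mathbf B\|^2\ge K/(20M). \tag{8}$$

The first bound is (4). For the second, each column contributes at most $\lambda^2=O(K\log N/M)$. The columns among $i_1,\dots,i_Q$ thus contribute $o(K^2/M)$. The sampled columns contribute in expectation at most
$$\frac{K}{N-Q}\,\|\mathbf A_q(L_q)^\dagger\|_F^2\,\|\mathbf A_q\|^2\le5K^2/M .$$
Hoeffding's inequality for sampling without replacement [15] bounds the failure probability by $e^{-\Omega(K/\log^2N)}$.

For the third bound, each row $\mathbf d$ of $\mathbf A_q(L_q)^\dagger$ has $\|\mathbf d\|^2\ge1/(1+\delta)$. Except with probability $e^{-\Omega(K)}$, at least $K/4$ sampled columns have $\langle\mathbf d,\mathbf a_i\rangle^2\ge\|\mathbf d\|^2/(4M)$. A union bound over rows and nodes proves (8).

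Now condition on $T$ as well. The variance of $\|\mathbf B\boldsymbol\xi_q(H)\|^2$ is at most $2\lambda^2\|\mathbf B\|_F^2=o(K^4/M^2)$. This squared norm is therefore at most $7K^2/M$ with probability $1-o(1)$. In that case, at most $K/2+Q<K$ indices satisfy
$$\mathbf z(j)^2>14\varepsilon^2K/M, \tag{9}$$
and all of them are on the ballot.

For $j\in W$, the entry $\mathbf z(j)$ is centered Gaussian with variance at least $\varepsilon^2K/(20M)$. So (9) holds with probability at least a positive absolute constant. The $\boldsymbol\xi_q$ are independent and $Q\gg\log K$. By a Chernoff bound, every $j\in W$ receives $\Omega(Q)$ votes with probability $1-o(1)$. Hence $W$ is elected again, and DCSP stops. ■

Part (b) is asymptotic and uses the fact that all nodes break ties in the same way.

## IV. GENERAL FUSION RULES

Call $\Phi$ *safe* if there is a $\delta>0$ such that Algorithm 1 returns $T$ at every node, for all signals with a common support and all dictionaries with $\delta_{3K}\le\delta$. This $\delta$ may depend on $K$, $Q$ and $\Phi$.

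For ballots with outcome $W$, let $\tau$ be the least size of a set that meets every $\Omega_q-W$. Put $\tau=\infty$ if one of these differences is empty.

***Proposition 4*** If $\tau>K$ for every tuple of ballots, then $\Phi$ is safe with $\delta=0.3$. If $\tau<K$ for some tuple, then $\Phi$ is not safe. In particular, for $Q<K$, a fusion rule is safe if and only if it always returns one of its input ballots.

***Proof:*** Suppose that $\tau>K$ always. At each iteration, $T$ is then disjoint from some $\Omega_q^l-W^l$. For that node,
$$e_q(W^l)\le e_q(\Omega_q^l)\le\rho\,e_q(T_q^{l-1}).$$
If $W^l\ne T$, these errors are positive. By Lemma 1(a) and $\gamma\rho<1$, node $q$ strictly reduces its residual, so the algorithm continues. Residuals never increase and take finitely many values. Hence $W^l=T$ eventually, and every node then holds $T$.

Suppose next that some tuple has $\tau<K$. Form $T$ from a set attaining $\tau$ together with $K-\tau$ indices outside all the ballots, and let $h$ be one of the latter. Pick $i_q\in T\cap(\Omega_q-W)$.

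Given $\delta>0$, apply Lemma 2 at node $q$ with $S=W$, $\Omega=\Omega_q$, $V=\{i_q\}$ and $0<t<\delta$. Give the other indices of $T$ sufficiently small nonzero coefficients. Both fusions return $W$, which does not contain $h$, and the algorithm stops.

Finally, if $W$ is not one of the ballots, then $\tau\le Q$. This gives the last statement. ■

For a common signal, no other function of the vote counts improves on Proposition 1 in general. Let $K=m(m-1)$ with $m\ge2$, and let $m$ divide $Q$. Give the rule $m^2$ indices with $Q(m-1)/m$ votes each. Let $S$ be its output and $B$ the other $m$ indices. The construction in step 3 of Proposition 1 produces exactly these counts. The rule therefore fails for every $\delta>1/\sqrt m\sim K^{-1/4}$.

There are two simple ways around these limits. One lets the fused set exceed $K$ indices. The other treats the vote as optional side information, in the spirit of [6].

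***Proposition 5*** (a) Let the fused set consist of all indices with more than $Q/2$ votes, and let each node output its last ballot. For a common signal and $\delta_{4K}\le0.3$, every node returns $T$.

(b) In Step 3, let node $q$ keep whichever of $T_q^{l-1}$, $W^l$ and $\Omega_q^l$ has the smallest residual, preferring $T_q^{l-1}$ in a tie. For arbitrary coefficients, every node with $\delta_{3K}\le0.3$ returns $T$.

***Proof:*** (a) The fused set has fewer than $2K$ elements, so Lemma 1 applies. Each excluded index is omitted by at least half of the ballots. Hence $e(W^l)^2\le2\rho^2E_{l-1}^2$, and (3) gives (5). At termination every set contains $T$, so the last ballots equal $T$ by Lemma 1(b).

(b) By Lemma 1, each iteration multiplies the residual of such a node by at most $\gamma\rho<0.67$. The algorithm cannot stop before this residual vanishes. It does stop, because every change strictly reduces a residual. ■

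## V. CONCLUSION

In this paper, we determined the cost of embedding a majority vote in subspace pursuit. In a large fully connected network, the constant RIP threshold of a single node falls to $(1+o(1))K^{-1/4}$ for a common signal and to $\Theta(1/\kappa)$ for different signals. For $Q<K$, only rules that select an entire ballot avoid a dependence on the signals. Allowing each node to keep its own ballot also removes this dependence. Our analysis is noise-free. It remains open whether, for a common signal and Gaussian dictionaries, the original DCSP succeeds with $O(K\log N)$ measurements per node at every network size.
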